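\documentclass[reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ft}{^{\mathrm{ft}}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\mom}[2]{\left\|#1\right\|_{\mathbb{P},#2}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Res}{\mathcal{R}}

\title{Minimax Rates for Functional Multi-Target Detection via Path-Averaged Bispectrum Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of a compactly supported function on $\R^d$, with Fourier decay $|\omega|^{-\beta}$, from one record containing $N$ unknown translates of it in stationary Gaussian noise. Little, Sanz-Alonso, Sweeney and Yang proved an $L^2$ error bound $\rho_N^{(\beta-d/2)/(2\beta+1)}$, where $\rho_N\asymp N^{-1/2}$. For noise with spectral density $O(|\omega|^{-2\alpha})$, we lower the denominator $2\beta+1$ to $2(\beta-\alpha)+1/2$ when $d=1$ and, up to a logarithm, to $2(\beta-\alpha)$ when $d\ge2$, until the parametric rate is reached. This improves their exponent under their own hypotheses and also covers white noise. For squared exponential noise and $\beta>d$ it gives $N^{-1/2}$ in place of a rate slower than $N^{-1/4}$. For power-law noise and an explicit range of $\beta-\alpha$, we prove lower bounds for all estimators. They match in $N$ up to constants for $d\le2$ and up to a logarithmic factor for $d\ge3$.
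\end{abstract}

\maketitle

\section{Introduction}

Multi-target detection (MTD) asks for a signal $f:\R^d\to\R$ given a single record
\begin{equation}\label{eq:model}
Y(t)=F(t)+\epsilon(t),\qquad F(t)=\sum_{i=1}^N f(t-x_i),\qquad t\in[-R,R]^d .
\end{equation}
We work in the functional model of Little, Sanz-Alonso, Sweeney and Yang \cite{LSSY}. The signal has compact support and $|f\ft(\omega)|\asymp(1+|\omega|)^{-\beta}$. The unknown shifts are well separated but otherwise arbitrary, and $\epsilon$ is a stationary Gaussian field. Their main result \cite[Theorem 3.7]{LSSY} states that, up to translation and with high probability, two bispectrum inversion algorithms achieve
\begin{equation}\label{eq:old}
\|\widehat f-f\|_2\lesssim\rho_N^{\frac{\beta-d/2}{2\beta+1}} .
\end{equation}
Here $\rho_N$ is of order $\sigma^3/\sqrt N$ at a high noise level $\sigma$. This rate is always slower than $N^{-1/4}$, and its exponent does not depend on the noise spectrum.

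The correct exponent does depend on the spectrum. If the spectral density of the noise decays like $|\omega|^{-2\alpha}$, put
\begin{equation}\label{eq:theta}
b=\beta-\alpha,\qquad
\theta=\frac{\beta-1/2}{2b+1/2}\quad(d=1),\qquad
\theta=\frac{\beta-d/2}{2b}\quad(d\ge2).
\end{equation}
The following statement summarizes Theorems \ref{thm:main} and \ref{thm:lower}.

\begin{thm}[Main result, informal statement]
Let the spectral density be at most $\sigma^2(1+|\omega|^2)^{-\alpha}$, where $b>d/4$ and $4\alpha$ is not an odd integer. Up to translation and with high probability, Algorithm \ref{alg:main} achieves
\[
\|\widehat f-f\|_2\lesssim
\begin{cases}
\rho_N^{\theta}, & \theta<1,\ d=1,\\
\bigl(\rho_N\sqrt{\log(1/\rho_N)}\bigr)^{\theta}, & \theta<1,\ d\ge2,\\
\rho_N, & \theta>1 .
\end{cases}
\]
For a fixed spectral density of exactly this order, no estimator has a better dependence on $N$ if $\theta>1$, or if $d\le2$ and $b>d/2+1$. If $d\ge2$ and $b>d/2$, at most the logarithm can be removed.
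\end{thm}

\subsection{Motivation and Related Problems}
MTD models cryo-electron microscopy when the particles are too faint to be located \cite{BBLLS}. If each copy of the signal comes in its own window with independent noise, one obtains multi-reference alignment (MRA). Bandeira, Niles-Weed and Rigollet \cite{BNR} found optimal MRA rates for a fixed bandwidth. Dou, Fan and Zhou \cite{DFZ} found them for band-limited signals on the circle with growing bandwidth and $\beta<1/2$. Bigot and Gadat \cite{BG} treated smooth curves whose shifts have a known density. Al-Ghattas, Little, Sanz-Alonso and Sweeney \cite{fMRA} proved upper bounds for functional MRA using Kotlarski's identity, a tool from deconvolution with repeated measurements \cite{Kot,CK}.

The role of the dimension in \eqref{eq:theta} comes from another problem. When a function on $\Z^d$ is estimated from noisy increments, the variance grows like the effective resistance. This is linear in the distance for $d=1$, logarithmic for $d=2$, and bounded for $d\ge3$ \cite{BH}. The same division into three cases appears in group synchronization on grids \cite{AMMSS}. Our path averaging and our planar lower bound adapt ideas from these works to the frequency domain.

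\subsection{Previous Work on MTD}
Bendory, Boumal, Leeb, Levin and Singer \cite{BBLLS} showed that autocorrelations up to order three identify a generic discrete signal. Later work studied how the sample complexity scales with the noise level; see \cite{BKB} and the survey in \cite[Section 1.2]{LSSY}. To our knowledge, \eqref{eq:old} is the best previous rate for \eqref{eq:model} without a band limit, and no lower bound depending on $\beta$ was available. The experiments in \cite{LSSY} average several recursions in the bispectrum plane, without analysis. Our averaging is different, since all of our paths stay on the diagonal of the bispectrum.

\subsection{Our Contributions}

\subsubsection{Recovery Guarantees}
Under exactly the hypotheses of \cite{LSSY}, the denominator in \eqref{eq:old} drops to $2\beta-1/2$ for $d=1$ and to $2\beta-1$ for $d\ge2$. The gain is larger for the usual covariance models (Corollary \ref{cor:source}). For the test signals and noise of \cite{LSSY}, the bound \eqref{eq:old} ranges from $N^{-0.15}$ to about $N^{-0.22}$, while ours is $N^{-1/2}$. We also allow white noise and signals that are not Lipschitz.

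\subsubsection{Algorithm}
Three changes to Kotlarski's estimator produce the gain. First, a Sobolev projection replaces the sharp lag window, which would leak low-frequency noise into high frequencies. Second, Kotlarski's integral is averaged over many paths. Third, we remove the bias caused by dividing by a noisy power spectrum, since averaging does not reduce it. For this we combine Stefanski's device of adding imaginary noise \cite{Ste} with a geometric series for the reciprocal, as in \cite{MKJ}.

\subsubsection{Lower Bounds}
For $d\le2$ the hard alternatives are slowly varying perturbations of the Fourier phase. We bound their Fisher information by their Dirichlet energy. The bound accounts for moments of every order, so it applies to all estimators.

\subsection{Outline and Notation}
Section \ref{sec:alg} describes the algorithm, Section \ref{sec:upper} analyzes it, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:concl} lists what remains open, and Appendix \ref{app} collects auxiliary results.

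We write $u\ft(\omega)=\int u(t)e^{-i\omega\cdot t}dt$, $\jp\omega=(1+|\omega|^2)^{1/2}$ and $\|u\|_{H^s}^2=(2\pi)^{-d}\int\jp\omega^{2s}|u\ft|^2$. For $k\in\Z^d$, let $Q_k=k+[-\frac12,\frac12)^d$. For a random variable, $\mom{X}{p}=(\E|X|^p)^{1/p}$. A cutoff is a real, smooth, compactly supported function. Implicit constants depend only on $d,\beta,\alpha$ and the constants $c_0,C_0,\gamma$ of Assumption \ref{ass}. A bound containing the exponent $A$ holds for every large $A$, with a constant depending on $A$.

\section{MTD: Functional Formulation and Inversion Algorithm}\label{sec:alg}

The hypotheses used in this section are listed in Assumption \ref{ass}. Let $\mathfrak m=\int tf(t)\,dt$. Our target is the centered signal $f_c=f(\cdot+\mathfrak m)$. Let $g$ be the continuous logarithm of $f_c\ft$ with $g(0)=0$. We use the bispectrum $\mathcal Bf(\omega_1,\omega_2)=f\ft(\omega_1)f\ft(-\omega_2)f\ft(\omega_2-\omega_1)$ only through
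\begin{equation}\label{eq:PM}
P(\omega):=\mathcal Bf(\omega,\omega)=|f\ft(\omega)|^2,\qquad
M(\omega):=\nabla_1\mathcal Bf(\omega,\omega)=P(\omega)\nabla g(\omega).
\end{equation}
Integrating $M/P$ along a ray gives the Kotlarski formula of \cite{fMRA,LSSY}.

\subsection{Stage 1: Bispectrum Estimation}
Put $r=2\pi\sqrt d$, $L=2R+r$ and $V=L^d$, so that $V\asymp N$. We extend $F$ periodically and view it on the torus $\T=\R^d/L\Z^d$. The supports of distinct copies of $f$, including periodic copies, are then more than $r$ apart. For $\lambda\in\Gamma=(2\pi/L)\Z^d$ let $u_\lambda=\int_\T u(t)e^{-i\lambda\cdot t}dt$, and let $\|u\|^2_{H^s(\T)}=V^{-1}\sum_\lambda\jp\lambda^{2s}|u_\lambda|^2$. Sums over $\lambda$ and $\nu$ run over $\Gamma$. Each $Q_k$ contains $O(V)$ points of $\Gamma$.

\begin{lem}[Reduction to circular noise]\label{lem:circ}
From $Y$ and auxiliary Gaussian variables one can generate two independent sequences $y,y'$, each distributed as
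\[
F_\lambda+\sqrt{v_\lambda}\,\xi_\lambda,\qquad v_\lambda=\tau^2V\jp\lambda^{-2\alpha},\qquad\lambda\in\Gamma .
\]
Here $\tau\asymp\sigma$, and the $\xi_\lambda$ are independent circular complex Gaussians with $\E|\xi_\lambda|^2=1$.
\end{lem}

\begin{proof}
Let $\chi$ be a cutoff supported in $(-R,R)^d$ and equal to one on $[-(R-2\pi),R-2\pi]^d$, with derivative bounds independent of $R$. The periodization of $\chi Y$ is $F$ plus a Gaussian field of known covariance. By Lemma \ref{lem:loc}, the variance of this field on a real periodic test function $u$ is at most
\[
\sigma^2\|\chi u\|^2_{H^{-\alpha}}\le(\tau^2/4)\|u\|^2_{H^{-\alpha}(\T)}
\]
for a suitable $\tau\asymp\sigma$. Add an independent Gaussian field with the missing covariance. This gives $F+\epsilon_0$, where $\epsilon_0$ has exactly the covariance on the right.

Draw independent copies $\epsilon_1,\epsilon_2,\epsilon_3$ of $\epsilon_0$. Let $y$ and $y'$ be the Fourier coefficients of $F+\epsilon_0+\epsilon_1+i\sqrt2\epsilon_2$ and $F+\epsilon_0-\epsilon_1+i\sqrt2\epsilon_3$. The real and imaginary parts of the two noise fields are four independent, identically distributed stationary fields on $\T$. Hence the noise coefficients are jointly circular, with diagonal covariance $v_\lambda$.
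\end{proof}

Let $\Omega=\{z:|z|<r\}$ and $w(z)=z\mathbf 1_\Omega(z)$. For a compactly supported distribution $\psi$, let $c_\psi(\lambda)=\psi\ft(-\lambda)$. For $\psi\in C_c^\infty(2\Omega)$ define
\begin{equation}\label{eq:T}
T_2(\psi)=\frac1{NV}\sum_\lambda c_\psi(\lambda)\,y'_{-\lambda}y'_\lambda,\qquad
T_3(\psi)=\frac1{NV^2}\sum_{\lambda}\sum_\nu c_\psi(\lambda)\,w\ft(\nu)\,y_{-\lambda}y_{\lambda-\nu}y_\nu .
\end{equation}
These are the Fourier forms of the tested autocorrelations $N^{-1}\int_\T(\psi*y')\,y'$ and $N^{-1}\int_\T(\psi*y)\,y\,(w*y)$. For $\psi\in H^{-2\alpha}$ supported in $\overline\Omega$, we define them by mollifying $\psi$ and taking the mean-square limit. This limit exists by Lemmas \ref{lem:mean} and \ref{lem:fluct}.

Lemma \ref{lem:proj} provides a bounded operator $\Pi$ on $H^{2\alpha}(\R^d)$ that sees only the values in $\Omega$ and projects onto the functions supported in $\overline\Omega$. For $\alpha=0$ it is multiplication by $\mathbf 1_\Omega$. Define $\psi_\omega$ by $\langle\psi_\omega,u\rangle=(\Pi u)\ft(\omega)$, and set
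\begin{equation}\label{eq:hats}
\widehat P(\omega)=T_2(\psi_\omega),\qquad \widehat M(\omega)=-iT_3(\psi_\omega).
\end{equation}
The map $\omega\mapsto\psi_\omega\in H^{-2\alpha}$ is smooth, so both fields have continuous versions.

\subsection{Stage 2: Bispectrum Inversion}
For $\omega\ne0$, draw $v$ uniformly from $B_\omega=\{|v|\le|\omega|\}$ and follow the two segments $0\to v\to\omega$. Define the vector field $J_\omega$ by requiring that $\int X\cdot J_\omega\,d\eta$ be the expected line integral of $X$ along this path, for every continuous field $X$. In particular, $\int\nabla g\cdot J_\omega=g(\omega)$. We put $J_0=0$.

To estimate $1/P$, let
\[
U(\eta)=C_0^2\jp\eta^{-2\beta},\qquad q=1-P/U,\qquad G_m(x)=1+x+\dots+x^{m-1}.
\]
Then $0\le q\le q_0:=1-c_0^2/C_0^2<1$, and $G_m(q)/U=(1-q^m)/P$.

\begin{algorithm}[ht]
\caption{Functional MTD via Path-Averaged Inversion}\label{alg:main}
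\begin{algorithmic}[1]
\STATE {\bf Input:} Data $Y$; number of copies $N$; noise covariance; model constants; degree $m$; frequency limit $K$.
\STATE {\bf Estimate $P$ and $M$:} Generate $y,y'$ as in Lemma \ref{lem:circ} and compute \eqref{eq:hats}.
\STATE {\bf Estimate $1/P$:} Set $\widehat q=1-\widehat P/U$ and $\widehat W=G_m(\widehat q\,)/U$.
\STATE {\bf Average over paths:} For $|\omega|\le K$, set $\widehat g(\omega)=\int\widehat W\,\widehat M\cdot J_\omega\,d\eta$.
\STATE {\bf Clip:} Set $\widetilde g=\min\{\operatorname{Re}\widehat g,\tfrac12\log U\}+i\operatorname{Im}\widehat g$.
\STATE {\bf Output:} $\widehat f(t)=\operatorname{Re}\,(2\pi)^{-d}\int_{|\omega|\le K}e^{\widetilde g(\omega)+i\omega\cdot t}\,d\omega$.
\end{algorithmic}
\end{algorithm}

\section{Recovery Guarantees}\label{sec:upper}

\begin{assump}[Model assumptions]\label{ass}\leavevmode
\begin{enumerate}
\item[(i)] For some $\beta>d/2$, the signal lies in the class $\mathcal F_\beta$ of real functions supported in $[-\pi,\pi]^d$ with $f\ft(0)=1$ and $c_0\jp\omega^{-\beta}\le|f\ft(\omega)|\le C_0\jp\omega^{-\beta}$, where $0<c_0\le C_0$.
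\item[(ii)] We have $|x_i-x_j|>4\pi\sqrt d$ for $i\neq j$, and $F$ is supported in $[-(R-2\pi),R-2\pi]^d$. The density $\gamma=N/(2R)^d$ is fixed.
\item[(iii)] The noise is a centered stationary Gaussian field, possibly generalized, with known spectral density $S$. That is, $\operatorname{Var}\int u\epsilon=(2\pi)^{-d}\int S|u\ft|^2$ for real test functions $u$. Moreover $S(\omega)\le\sigma^2\jp\omega^{-2\alpha}$, where $\sigma\ge1$, $0\le\alpha<\beta-d/4$, and $4\alpha$ is not an odd integer.
\end{enumerate}
\end{assump}

Since (iii) is only an upper bound, an excluded value of $\alpha$ can be replaced by any smaller admissible one. The bound on $|\nabla f\ft|/|f\ft|$ assumed in \cite{LSSY} follows from (i), by Lemma \ref{lem:signal}.

\subsection{Main Results}
Fix $\delta\in(0,1)$. Recall $b$ and $\theta$ from \eqref{eq:theta}, and put
\[
p=2\lceil\log(1/\delta)\rceil,\qquad\rho_N=\frac{\sigma^3p^{3/2}}{\sqrt N},\qquad\Lambda=\log(1/\rho_N).
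\]
For a sufficiently small constant $\kappa\in(0,1)$, we run Algorithm \ref{alg:main} with
\begin{equation}\label{eq:tuning}
m=\Bigl\lceil\frac{C_0^2}{c_0^2}\Bigl(1+\frac1{2b}\Bigr)\Lambda\Bigr\rceil,\qquad
K=\begin{cases}\rho_N^{-1/(2b+1/2)},&d=1,\\ \bigl(\kappa/(\rho_N\sqrt\Lambda)\bigr)^{1/(2b)},&d\ge2.\end{cases}
\end{equation}
There is a constant $\rho_0>0$ such that $\rho_N\le\rho_0$ implies, in every dimension,
\begin{equation}\label{eq:small}
1\le K\le\rho_N^{-1/(2b)},\qquad\rho_N\sqrt\Lambda\,K^{2b}\le\kappa,\qquad pm\le N .
\end{equation}

The first proposition shows that errors in different frequency cells add in quadrature and decay with the noise spectrum. For a compactly supported finite complex measure $h$, write
\[
[h]^2=\sum_{k\in\Z^d}\jp k^{-4\alpha}\,|h|(Q_k)^2 .
\]

\begin{prop}[Concentration of $\widehat P$ and $\widehat M$]\label{prop:conc}
Under Assumption \ref{ass}, $\E\widehat P=P$ and $\E\widehat M=M$. For every such $h$ and every $s\in[2,N]$,
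\[
\mom{\int(\widehat P-P)\,dh}{s}\lesssim\frac{\sigma^2s^{1/2}}{\sqrt N}[h],\qquad
\mom{\int(\widehat M-M)\,dh}{s}\lesssim\frac{\sigma^3s^{3/2}}{\sqrt N}[h].
\]
\end{prop}

The second bounds the accumulated error by an effective resistance. Let $\Res(\omega)$ equal $\jp\omega$ if $d=1$, $\log(e\jp\omega)$ if $d=2$, and $1$ if $d\ge3$.

\begin{prop}[Stability of the inversion]\label{prop:stab}
Under Assumption \ref{ass}, if $\rho_N\le\rho_0$ and $|\omega|\le K$, then
\[
\mom{\widehat g(\omega)-g(\omega)}{p}\lesssim\rho_N\jp\omega^{2b}\Res(\omega)^{1/2}.
\]
\end{prop}

The propositions are proved in Sections \ref{ssec:conc} and \ref{ssec:stab}.

\begin{thm}[Main result]\label{thm:main}
Let Assumption \ref{ass} hold and let $\rho_N\le\rho_0$. With the tuning \eqref{eq:tuning}, Algorithm \ref{alg:main} satisfies
\[
\bigl(\E\|\widehat f-f_c\|_2^p\bigr)^{1/p}\lesssim
\begin{cases}
\rho_N^\theta,&\theta<1,\ d=1,\\
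(\rho_N\sqrt\Lambda)^\theta,&\theta<1,\ d\ge2,\\
\rho_N\Lambda,&\theta=1,\\
\rho_N,&\theta>1.
\end{cases}
\]
The same bound holds for $\|\widehat f-f_c\|_2$ with probability at least $1-\delta$. Both statements also hold for the nonrandomized estimator $\E[\widehat f\mid Y]$.
\end{thm}

\begin{proof}
Clipping projects $\widehat g(\omega)$ onto the half-plane $\{\operatorname{Re}z\le\frac12\log U(\omega)\}$. This half-plane contains $g(\omega)$, and the exponential is $\sqrt{U(\omega)}$-Lipschitz on it. Thus $|e^{\widetilde g}-f_c\ft|\le\sqrt U\,|\widehat g-g|$. Plancherel's identity, Minkowski's inequality and Proposition \ref{prop:stab} give
\[
\bigl(\E\|\widehat f-f_c\|_2^p\bigr)^{2/p}\lesssim\rho_N^2\int_{|\omega|\le K}\jp\omega^{4b-2\beta}\Res(\omega)\,d\omega+K^{d-2\beta}.
\]
The last term is of order $\rho_N^{2\theta}$ for $d=1$ and $(\rho_N^2\Lambda)^\theta$ for $d\ge2$.

If $\theta<1$, the integral is $O(K^{d+4b-2\beta}\Res_K)$, where $\Res_K$ is the value of $\Res$ on $|\omega|=K$. Since $\rho_N^2K^{4b}\Res_K\lesssim1$ by \eqref{eq:tuning}, the last term dominates. The integral is $O(\Lambda^2)$ if $\theta=1$, and $O(1)$ if $\theta>1$. This proves the moment bound. The remaining claims follow from the inequalities of Markov and Jensen.
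\end{proof}

We now specialize to \cite[Assumption 3.1]{LSSY}. That assumption contains (i) and (ii) above. It also requires that $f$ be Lipschitz, and that the noise covariance $\mathsf k$ and its gradient lie in $L^1\cap L^\infty$. For fixed noise and fixed $\delta$, its $\rho_N$ and ours are both of order $N^{-1/2}$.

\begin{cor}[Comparison with \eqref{eq:old}]\label{cor:source}
Under \cite[Assumption 3.1]{LSSY}, Theorem \ref{thm:main} applies in each of the following ways, with $\sigma$ independent of $N$.
\begin{enumerate}
\item It always applies with $\alpha=\frac12$. Then $\theta=\frac{\beta-1/2}{2\beta-1/2}$ for $d=1$ and $\theta=\frac{\beta-d/2}{2\beta-1}$ for $d\ge2$.
\item If $S$ is radial and nonincreasing and $\beta>(3d+2)/4$, it applies with $\alpha=\frac{d+1}2$. Then $\theta>\frac12$.
\item If $\mathsf k$ is a squared exponential and $\beta>d$, it applies with $\theta>1$. Then $\|\widehat f-f_c\|_2\lesssim\rho_N$.
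\end{enumerate}
The conditions on $\beta$ in (2) and (3) hold automatically for $d\le2$.
\end{cor}

\begin{proof}
A compactly supported Lipschitz function lies in $H^1$, so the lower bound on $|f\ft|$ forces $\beta>d/2+1$. Since $S=\mathsf k\ft$, we have $S\le\|\mathsf k\|_1$ and $|\omega|S(\omega)\le\|\nabla\mathsf k\|_1$. This gives (1).

For (2), take $|z|=1/|\omega|$. By monotonicity,
\[
S(\omega)|\omega|^d\lesssim\int(1-\cos z\cdot\eta)S(\eta)\,d\eta=(2\pi)^d(\mathsf k(0)-\mathsf k(z))\lesssim\|\nabla\mathsf k\|_\infty/|\omega| .
\]
In (3), $S$ decays faster than every power, so we may take $b$ arbitrarily close to $d/4$. Then $\theta$ approaches $\beta-\frac12>1$ if $d=1$, and $2\beta/d-1>1$ if $d\ge2$.
\end{proof}

\subsection{Concentration of the Bispectrum Estimator}\label{ssec:conc}
We first compute the means of \eqref{eq:T}, and then bound the fluctuations.

\begin{lem}\label{lem:mean}
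There are $a_2,a_3\in H^{2\alpha}(\T)$ with $\E T_j(\psi)=\langle\psi,a_j\rangle$ for $\psi\in C_c^\infty(2\Omega)$. They satisfy $(\Pi a_2)\ft=P$ and $(\Pi a_3)\ft=iM$.
\end{lem}

\begin{proof}
Nonconstant monomials in circular Gaussians have mean zero. The first identity therefore holds with
\[
a_2(z)=\frac1N\int_\T F(t-z)F(t)\,dt,\qquad a_3(z)=\frac1N\int_\T F(t-z)F(t)\,(w*F)(t)\,dt .
\]
Let $t$ lie in the support of $f(\cdot-x_i)$. The closed ball of radius $r$ about $t$ contains that support and meets no other. Hence $(w*F)(t)=t-x_i-\mathfrak m$. So $F\cdot(w*F)$ is the sum of the translates of $(t-\mathfrak m)f(t)$, a function with Fourier transform $if\ft\nabla g$. By Lemma \ref{lem:signal}, the Fourier coefficients of $a_2$ and $a_3$ are $O(N\jp\lambda^{-2\beta})$. Since $4b>d$, both functions lie in $H^{2\alpha}(\T)$.

For $z\in\Omega$, distinct copies do not interact, and so
\[
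a_2(z)=\int f(t-z)f(t)\,dt,\qquad a_3(z)=\int f(t-z)(t-\mathfrak m)f(t)\,dt .
\]
As functions on $\R^d$, the right sides are supported in $\overline\Omega$ and have Fourier transforms $P$ and $iM$. They lie in $H^{2\alpha}$, so $\Pi$ fixes them.
\end{proof}

\begin{lem}\label{lem:fluct}
For $\psi\in C_c^\infty(2\Omega)$ and $2\le s\le N$,
\[
\mom{T_2(\psi)-\E T_2(\psi)}{s}\lesssim\frac{\sigma^2s^{1/2}}{\sqrt N}\|\psi\|_{H^{-2\alpha}},\qquad
\mom{T_3(\psi)-\E T_3(\psi)}{s}\lesssim\frac{\sigma^3s^{3/2}}{\sqrt N}\|\psi\|_{H^{-2\alpha}}.
\]
\end{lem}

\begin{proof}
Normalize $\|\psi\|_{H^{-2\alpha}}=1$. Put $c_k=\sup_{Q_k}|c_\psi|$, $w_k=\sup_{Q_k}|w\ft|$ and $e_k=\jp k^{-2\alpha}$. Lemmas \ref{lem:PP} and \ref{lem:signal} give
\begin{equation}\label{eq:cells}
\sum_kc_k^2e_k^2\lesssim1,\qquad\sum_kw_k^2\lesssim1,\qquad\max_{\lambda\in Q_k}v_\lambda\lesssim\sigma^2Ve_k,\qquad\sum_{\lambda\in Q_k}(|F_\lambda|^2+v_\lambda)\lesssim\sigma^2V^2e_k .
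\end{equation}

\textbf{Bound for $T_2$.} The part linear in the noise is Gaussian. Its variance is at most a constant times $(NV)^{-2}\sum_\lambda|c_\psi(\lambda)|^2|F_\lambda|^2v_\lambda\lesssim\sigma^4/N$.

The quadratic part is a sum, over the pairs $\{\lambda,-\lambda\}$, of independent centered subexponential variables. By \eqref{eq:cells}, the sequence of their subexponential norms has $\ell^2$ norm $O(\sigma^2/\sqrt N)$ and maximum $O(\sigma^2/N)$. Bernstein's inequality \cite[Theorem 2.8.1]{Ver} bounds the $L^s(\mathbb P)$ norm of the sum by a constant times $\sigma^2(\sqrt{s/N}+s/N)$. This suffices because $s\le N$.

\textbf{Terms of $T_3$ with two or three noise factors.} By Lemma \ref{lem:gauss}(a), it is enough to treat $T_3$ for $s=2$, one coordinate at a time. Fix which of the three factors are noise. Each monomial in $\xi$ then arises from at most six pairs $(\lambda,\nu)$, and distinct monomials are orthogonal. The second moment is thus at most a constant times
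\[
\frac1{N^2V^4}\sum_{\lambda,\nu}|c_\psi(\lambda)|^2|w\ft(\nu)|^2\,n^{(1)}_{-\lambda}n^{(2)}_{\lambda-\nu}n^{(3)}_\nu ,
\]
where two of the sequences $n^{(j)}$ equal $v$, and the third equals $v$ or $|F|^2$.

Restrict to $\lambda\in Q_k$ and $\nu\in Q_l$, and bound two factors $v$ by their maxima. The index of the third factor ranges over $O(1)$ cells and takes each value $O(V)$ times. By \eqref{eq:cells}, the restricted sum is $O(c_k^2w_l^2\sigma^6V^5e_ke_{k-l}e_l)$. Since $e_{k-l}e_l\lesssim e_k$, the second moment is $O(\sigma^6V/N^2)=O(\sigma^6/N)$.

\textbf{Terms of $T_3$ with one noise factor.} Here we use locality in space. For functions on $\R^d$, consider
\[
\mathcal T(u_1,u_2,u_3)=\int(\psi*u_1)\,u_2\,(w*u_3)
=\frac1{(2\pi)^{2d}}\iint c_\psi(\lambda)w\ft(\nu)\,u_1\ft(-\lambda)u_2\ft(\lambda-\nu)u_3\ft(\nu)\,d\lambda\,d\nu .
\]
We have $(\jp\lambda\jp{\lambda-\nu}\jp\nu)^{-\alpha}\lesssim\jp\lambda^{-2\alpha}$. The Cauchy--Schwarz inequality therefore gives
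\[
|\mathcal T(u_1,u_2,u_3)|^2\lesssim\int_{\eta_1+\eta_2+\eta_3=0}\ \prod_{j=1}^3\jp{\eta_j}^{2\alpha}|u_j\ft(\eta_j)|^2 .
\]
Suppose that two arguments are translates of $f$ and the third is $u$. The right side is then $O(\|u\|^2_{H^\alpha})$, because $\int\jp x^{-2b}\jp{x+\eta}^{-2b}dx\le\int\jp x^{-4b}dx<\infty$.

A term with one noise factor is a linear form $\ell(u)$ evaluated at the noise. This form is $N^{-1}$ times the torus version of $\mathcal T$, with two arguments equal to $F$. Unfold one of them into its $N$ copies on $\R^d$. Each copy $f(\cdot-x_i)$ interacts with $O(1)$ copies in the other argument. It sees $u$ only through $\chi(\cdot-x_i)u$, for a fixed cutoff $\chi$. By Lemma \ref{lem:loc},
\[
|\ell(u)|\lesssim\frac1N\sum_{i=1}^N\|\chi(\cdot-x_i)u\|_{H^\alpha}\lesssim N^{-1/2}\|u\|_{H^\alpha(\T)} .
\]
The noise has coefficients $\tau\xi_\lambda$ in the orthonormal Fourier basis of $H^\alpha(\T)$. The second moment of this term is therefore $O(\sigma^2/N)$.
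\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conc}]
Both lemmas extend by mollification to $\psi\in H^{-2\alpha}$ supported in $\overline\Omega$. Lemma \ref{lem:mean} gives unbiasedness. Put $\psi_h=\int\psi_\omega\,dh(\omega)$, so that $\int\widehat P\,dh=T_2(\psi_h)$ and $\int\widehat M\,dh=-iT_3(\psi_h)$. By the Cauchy--Schwarz inequality and Lemmas \ref{lem:PP} and \ref{lem:proj},
\[
|\langle\psi_h,u\rangle|\le\sum_k|h|(Q_k)\sup_{Q_k}|(\Pi u)\ft|\lesssim[h]\,\|u\|_{H^{2\alpha}} .
\]
Thus
\begin{equation}\label{eq:psih}
\|\psi_h\|_{H^{-2\alpha}}\lesssim[h],
\end{equation}
and Lemma \ref{lem:fluct} completes the proof.
\end{proof}

\subsection{Stability of the Inversion}\label{ssec:stab}

\begin{lem}\label{lem:flow}
The field $J_\omega$ is supported in $B_\omega$. It satisfies $\int|J_\omega|\lesssim|\omega|$ and $\sum_k(\int_{Q_k}|J_\omega|)^2\lesssim\Res(\omega)$.
\end{lem}

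\begin{proof}
Let $x\in\{0,\omega\}$. For a unit vector $e$, let $l(e)\le2|\omega|$ be the length of the part of the ray $x+\R_+e$ inside $B_\omega$. In polar coordinates about $x$, the expected line integral of $X$ from $x$ to $v$ is
\[
\int_{\mathbb S^{d-1}}\int_0^{l(e)}X(x+se)\cdot e\,\frac{l(e)^d-s^d}{d\,|B_\omega|}\,ds\,de .
\]
Hence $|J_\omega(\eta)|\lesssim(|\eta|^{1-d}+|\eta-\omega|^{1-d})\mathbf 1_{B_\omega}(\eta)$. Both bounds follow, since $\sum_{|k|\lesssim\jp\omega}\jp k^{2-2d}\lesssim\Res(\omega)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Apply Proposition \ref{prop:conc} to a point mass, with $s=pm$. For $|\eta|\le K$, \eqref{eq:small} gives
\[
\mom{\widehat q(\eta)-q(\eta)}{pm}\lesssim\sigma^2\sqrt{pm/N}\,K^{2b}\lesssim\kappa .
\]
We fix $\kappa$ so small that $\mom{\widehat q(\eta)}{pm}\le(1+q_0)/2<1$. Summing the geometric series and its derivative gives
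\begin{equation}\label{eq:G}
\mom{G_m(\widehat q(\eta))}{p}+\mom{G_m'(\widehat q(\eta))}{p}\lesssim1 .
\end{equation}
Suppose that $h$ is a random measure whose density satisfies $\mom{h(\eta)}{p}\lesssim\jp\eta^{2\beta}|J_\omega(\eta)|$. Minkowski's inequality and Lemma \ref{lem:flow} then give
\begin{equation}\label{eq:h}
\mom{[h]}{p}^2\lesssim\sum_k\jp k^{4b}\Bigl(\int_{Q_k}|J_\omega|\Bigr)^2\lesssim\jp\omega^{4b}\Res(\omega).
\end{equation}

By Lemma \ref{lem:gauss}(a), $\E\widehat q^{\,j}=q^j$ for all $j$. Hence $\E\widehat W=(1-q^m)/P$. With $\Phi=\int\widehat W\,M\cdot J_\omega$, identity \eqref{eq:PM} yields
\[
\widehat g(\omega)-g(\omega)=\int\widehat W(\widehat M-M)\cdot J_\omega+(\Phi-\E\Phi)-\int q^m\,\nabla g\cdot J_\omega=:\Delta_1+\Delta_2-\Delta_3 .
\]

\textbf{Bound for $\Delta_1$.} The field $\widehat W$ depends only on $y'$, and $\widehat M$ only on $y$. Condition on $y'$ and apply Proposition \ref{prop:conc} to each coordinate of $\widehat WJ_\omega\,d\eta$. By \eqref{eq:G} and \eqref{eq:h}, $\Delta_1$ has the required size.

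\textbf{Bound for $\Delta_2$.} View $\Phi$ as a function of the variables $\xi_\lambda$ that generate $y'$. Let
\[
h=-U^{-2}G_m'(\widehat q\,)\,(M\cdot J_\omega)\,d\eta,\qquad c=c_{\psi_h}.
\]
Since $|M|\lesssim U$, \eqref{eq:G} shows that $h$ satisfies \eqref{eq:h}. The chain rule gives
\[
\frac{\partial\Phi}{\partial\xi_\lambda}=\frac{\sqrt{v_\lambda}}{NV}\bigl(c(\lambda)+c(-\lambda)\bigr)y'_{-\lambda}.
\]
By \eqref{eq:cells} and Lemma \ref{lem:PP}, $|\nabla\Phi|^2\lesssim\sigma^4N^{-1}\sum_kD_kZ_k$, where
\[
D_k=\jp k^{-4\alpha}\int|c(x)|^2\jp{x-k}^{-A}dx,\qquad Z_k=1+\frac1V\sum_{\lambda\in Q_k\cup-Q_k}|\xi_\lambda|^2 .
\]
For $A>d+4\alpha$, \eqref{eq:psih} gives $\sum_kD_k\lesssim[h]^2$ pathwise.

It remains to remove the factors $Z_k$, which are not independent of the $D_k$. Since $p/2$ is an integer, we can expand $(\sum_kD_kZ_k)^{p/2}$ into products. Each $c(x)$ is a holomorphic polynomial in $\xi$ of degree less than $2m$, in the sense of Lemma \ref{lem:gauss}. Every partial product of $D$'s and $Z$'s is therefore a nonnegative mixture of terms $|\Psi|^2$, with $\Psi$ holomorphic of degree at most $pm$. By Lemma \ref{lem:gauss}(c), each factor $Z_k$ multiplies the expectation of such a term by at most $1+(O(V)+pm)/V$. This is $O(1)$ by \eqref{eq:small}. Removing these factors one at a time gives
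\[
\E\Bigl(\sum_kD_kZ_k\Bigr)^{p/2}\le C^p\,\E\Bigl(\sum_kD_k\Bigr)^{p/2}.
\]
Lemma \ref{lem:gauss}(b) now gives $\mom{\Delta_2}{p}\lesssim\sigma^2\sqrt{p/N}\mom{[h]}{p}$, and \eqref{eq:h} applies.

\textbf{Bound for $\Delta_3$.} By Lemmas \ref{lem:flow} and \ref{lem:signal}, $|\Delta_3|\lesssim Kq_0^m\le K\rho_N^{1+1/(2b)}\le\rho_N$.
\end{proof}

\section{Minimax Lower Bounds}\label{sec:lower}

Let $\dist(u,f)=\inf_x\|u-f(\cdot-x)\|_2$, and define
\[
\mathfrak R_N=\inf_{\widehat f}\ \sup_{f,\,x_1,\dots,x_N}\bigl(\E\dist(\widehat f,f)^2\bigr)^{1/2}.
\]
The infimum is over all estimators, and the supremum is subject to Assumption \ref{ass}(i)--(ii). In this section the noise law is fixed, and constants may depend on it.

\begin{thm}[Lower bounds]\label{thm:lower}
Let $\beta>d/2$, $\alpha\ge0$ and $\gamma<(4\pi\sqrt d)^{-d}$. Let $S$ be bounded, with $S(\omega)\ge\sigma_0^2\jp\omega^{-2\alpha}$ for some $\sigma_0>0$. Let $c_0$ be small enough and $C_0$ large enough in terms of $\beta$ and $d$. For large $N$ we have $\mathfrak R_N\gtrsim N^{-1/2}$, and moreover:
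\begin{enumerate}
\item $\mathfrak R_N\gtrsim N^{-\theta/2}$ if $d=1$ and $b>3/2$;
\item $\mathfrak R_N\gtrsim(N/\log N)^{-\theta/2}$ if $d=2$ and $b>2$;
\item $\mathfrak R_N\gtrsim N^{-\theta/2}$ if $d\ge2$ and $b>d/2$.
\end{enumerate}
\end{thm}

\begin{rmk}
These bounds are to be compared with Theorem \ref{thm:main} for $p=2$. For example, for white noise and $\beta>d/2+1$,
\[
\mathfrak R_N\asymp N^{-\frac{\beta-1/2}{4\beta+1}}\quad(d=1),\qquad
\mathfrak R_N\asymp(N/\log N)^{-\frac{\beta-1}{4\beta}}\quad(d=2).
\]
The lower bounds also apply within the model of \cite{LSSY}. Indeed, $\mathcal F_\beta$ is uniformly Lipschitz for $\beta>d+1$, and the Mat\'ern density $S=\sigma^2\jp\omega^{-2\alpha}$ meets the noise hypothesis of that paper for $2\alpha\ge d+1$.
\end{rmk}

\subsection{Reduction to Independent Observations}
Choose $a\in(0,1]$ with $\gamma<(4\pi\sqrt d+3a)^{-d}$. For large $N$, the cube $[-(R-4\pi),R-4\pi]^d$ contains points $z_1,\dots,z_N$ of a grid of spacing $4\pi\sqrt d+3a$. Let $u_1,\dots,u_N$ be independent, with a smooth density $\varpi$ supported in $\{|u|\le a\}$. The shifts $x_i=z_i+u_i$ are then admissible. Consider independent observations on $\R^d$,
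\begin{equation}\label{eq:iid}
X_i=f(\cdot-u_i)+\epsilon_i,\qquad i=1,\dots,N,
\end{equation}
where $\epsilon_i$ has spectral density $\tau_0^2\jp\omega^{-2\alpha}$.

Let $\chi$ be a cutoff equal to one on $[-\pi-1,\pi+1]^d$. Then $\sum_i(\chi X_i)(\cdot-z_i)$ is $F$ plus a Gaussian field. By Lemma \ref{lem:loc}, the variance of this field on a test function $u$ is $O(\tau_0^2\|u\|^2_{H^{-\alpha}})$. For a small constant $\tau_0$, this covariance is dominated by that of $\epsilon$, and adding independent noise produces $Y$. It therefore suffices to prove the lower bounds for \eqref{eq:iid}.

\subsection{Fisher Information}
Let $b>d/2$ and $f\in\mathcal F_\beta$. Let $h$ be a bounded function with $h(-\omega)=\overline{h(\omega)}$. Denote by $I(h)$ the Fisher information of $X_1$ at $s=0$ along the curve $f_s\ft=(1+sh)f\ft$. The score is linear in $h$, so $I^{1/2}$ is a seminorm.

The next proof begins with the Jensen bound and moment expansion used for MRA in \cite{BNR}. Part (b) then extracts a cancellation at every order of the expansion.

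\begin{lem}\label{lem:info}
The following bounds hold uniformly over $f\in\mathcal F_\beta$.
\begin{enumerate}
\item[(a)] $I(h)\lesssim\int|h|^2\jp\omega^{-4b}d\omega$.
\item[(b)] Let $b>d/2+1$ and $K\ge1$. If $\phi$ is real, odd, smooth and supported in $\{K\le|\omega|\le4\sqrt dK\}$, then $I(i\phi)\lesssim K^{-4b}\|\nabla\phi\|_2^2$.
\end{enumerate}
\end{lem}

\begin{proof}
The Cameron--Martin space of $\epsilon_1$ is $H^\alpha$, with inner product $(\cdot,\cdot)=\tau_0^{-2}\langle\cdot,\cdot\rangle_{H^\alpha}$. The class $\mathcal F_\beta$ is bounded in this space. Let $\E_0$ denote expectation under pure noise, and let $X(\cdot)$ be the associated isonormal process. Put $\mathcal E(k)=\exp(X(k)-(k,k)/2)$, so that $\E_0\mathcal E(k)\mathcal E(k')=e^{(k,k')}$.

With $f_{s,u}=f_s(\cdot-u)$, the likelihood ratio is $\mathcal L_s=\int\varpi(u)\mathcal E(f_{s,u})\,du$. It depends smoothly on the signal in every $L^j(\mathbb P_0)$ with $j<\infty$. A dot will denote the derivative at $s=0$. Jensen's inequality gives $\mathcal L_0\gtrsim e^{X(\bar f)}$, where $\bar f=\varpi*f$. By the Cameron--Martin formula,
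\[
I(h)=\E_0\bigl[\dot{\mathcal L}^2/\mathcal L_0\bigr]\lesssim\E_0\bigl[\dot{\mathcal L}(X-\bar f)^2\bigr].
\]
Let $\varpi_1(u)=\varpi(u)e^{-(f_{0,u},\bar f)}$. Since $\varpi$ is smooth, the derivatives of $\varpi_1$ are bounded uniformly in $f$. Hence $|\varpi_1\ft(\omega)|\lesssim\jp\omega^{-A}$. We have
\[
\dot{\mathcal L}(X-\bar f)=-\int\varpi_1(u)\,(\dot f_{0,u},\bar f)\,\mathcal E(f_{0,u})\,du+\partial_s\big|_{s=0}\int\varpi_1(u)\,\mathcal E(f_{s,u})\,du .
\]
In the first integral, $|(\dot f_{0,u},\bar f)|\lesssim\int|h||\varpi\ft|$. For the second, write
\[
(f_{s,u},f_{s',u'})=\int(1+sh)(1+s'\bar h)\,e^{-i\omega\cdot(u-u')}\mu_f\,d\omega,\qquad
\mu_f=\frac{\jp\omega^{2\alpha}|f\ft|^2}{(2\pi)^d\tau_0^2}\lesssim\mu:=\jp\omega^{-2b}.
\]
Expand the exponential of this inner product, integrate in $u$ and $u'$, and apply $\partial_s\partial_{s'}$ at zero. We obtain
\begin{equation}\label{eq:series}
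I(h)\lesssim\int|h|^2\jp\omega^{-A}+\sum_{n\ge1}\frac{C^n}{n!}I_n,\qquad
I_n=\int\Bigl|\sum_{j=1}^nh(\omega_j)\Bigr|^2\jp{\omega_0}^{-A}\prod_{j=1}^n\mu(\omega_j).
\end{equation}
The integral $I_n$ is over $\omega_0+\dots+\omega_n=0$, with Lebesgue measure in any $n$ of the variables. Below, $C^n$ absorbs powers of $n$.

(a) Since $2b>d$, we have $\mu*\mu\lesssim\mu$. Thus $I_n\le n^2\int|h|^2\mu\cdot\mu^{*n}\le C^n\int|h|^2\mu^2$.

(b) Poincar\'e's inequality gives $\|\phi\|_2\lesssim K\|\nabla\phi\|_2$. So terms of size $C^nK^{-4b-2}\|\phi\|_2^2$ are acceptable, and the first term of \eqref{eq:series} is one of them. In $I_n$, add and subtract $\phi(\omega_0)$. The subtracted term contributes at most $C^nK^{-A}\|\phi\|_2^2$. It remains to bound
\[
\int\Bigl|\sum_{j=0}^n\phi(\omega_j)\Bigr|^2\prod_{j=0}^n\mu(\omega_j).
\]
This vanishes for $n=1$, because $\phi$ is odd.

For $n\ge2$, symmetry lets us restrict to $|\omega_0|\ge|\omega_1|\ge\max_{j\ge2}|\omega_j|$, at the cost of a factor $n(n+1)$. We may also restrict to $|\omega_0|\ge K$, since otherwise the integrand is zero. Then $|\omega_1|\ge K/n$. With $\eta=\omega_2+\dots+\omega_n$, oddness gives
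\[
\Bigl|\sum_{j=0}^n\phi(\omega_j)\Bigr|^2\le2|\phi(\omega_1)-\phi(\omega_1+\eta)|^2+2n\sum_{j=2}^n|\phi(\omega_j)|^2 .
\]

For the first term, use $\mu(\omega_0)\mu(\omega_1)\le n^{2b}K^{-4b}$. The integral of the squared difference over $\omega_1$ is at most $|\eta|^2\|\nabla\phi\|_2^2$. Since $2b>d+2$, the weight $\mu$ has a finite second moment. The contribution is therefore at most $C^nK^{-4b}\|\nabla\phi\|_2^2$.

In the remaining terms, $\phi(\omega_j)\ne0$ forces $|\omega_0|,|\omega_1|,|\omega_j|\ge K$. They contribute at most
\[
C^nK^{-4b}\|\phi\|_2^2\int_{|\omega_1|\ge K}\mu\le C^nK^{-4b-2}\|\phi\|_2^2 .
\]
Summing \eqref{eq:series} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\chi_0\neq0$ be an even cutoff supported in $\{|t|<\frac12\}$. Define $f_0$ by $f_0\ft\propto\jp\cdot^{-\beta}*|\chi_0\ft|^2$ and $f_0\ft(0)=1$. Then $f_0$ is supported in the unit ball, and $f_0\ft\asymp\jp\omega^{-\beta}$.

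Let $\chi_1\ge0$ be an even cutoff supported in the unit ball and equal to one near zero. The real Schwartz function $\varrho=(2\pi)^{-d}\chi_1\ft$ has integral one, and all its higher moments vanish.

\textbf{The parametric bound.} Put $f_1\ft=(1+N^{-1/2}|\omega|^2\varrho)f_0\ft$. Both signals lie in $\mathcal F_\beta$ for large $N$. Comparing Fourier moduli gives $\dist(f_0,f_1)\gtrsim N^{-1/2}$. Even if the shifts are revealed, the Kullback--Leibler divergence in \eqref{eq:iid} is $N\|f_1-f_0\|^2_{H^\alpha}/(2\tau_0^2)=O(1)$. Le Cam's two-point bound gives $\mathfrak R_N\gtrsim N^{-1/2}$.

\textbf{The prior.} In the three numbered cases, choose a frequency $K$ and a set of scales $\mathcal S$ as follows:
\[
\begin{array}{lll}
(1)&K^{4b+1}=N,&\mathcal S=\{K/2\};\\
(2)&K^{4b}=N/\log N,\quad&\mathcal S=\{2^j:\sqrt K\le2^j\le K/2\};\\
(3)&K^{4b}=N,&\mathcal S=\{\ell_*\},\text{ with $\ell_*$ a large constant.}
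\end{array}
\]
In all cases write $\ell_*=\min\mathcal S$. We must show that $\mathfrak R_N^2\gtrsim K^{d-2\beta}$.

Let $E=[2K,3K]^d$. Take a cutoff $\vartheta$ supported in $(-1,1)^d$ with $\sum_{k\in\Z^d}\vartheta(\cdot-k)^2=1$. For each pair $j=(\ell,k)\in\mathcal S\times\Z^d$ such that the support of $\vartheta(\cdot/\ell-k)$ meets $E$, set
\[
\varphi_j(\omega)=\vartheta(\omega/\ell-k)-\vartheta(-\omega/\ell-k).
\]
For a vector $t=(t_j)$, put $\phi_t=|\mathcal S|^{-1/2}\sum_jt_j\varphi_j$. This function is odd and is supported in $\pm[K,4K]^d$. Under the prior, the $t_j$ are independent with density $\cos^2(\pi t_j/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$.

Multiplying $f_0\ft$ by $e^{i\phi_t}$ would destroy compact support. We correct this by setting
\[
\mathcal Cu=\Bigl(1-\frac\varrho{\varrho(0)}\Bigr)(u*\varrho),\qquad\zeta_t=1+\mathcal C(e^{i\phi_t}-1),\qquad f_t\ft=\zeta_tf_0\ft .
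\]
The function $f_t$ is real and is supported in the ball of radius $3<\pi$. Also $f_t\ft(0)=1$ and $\nabla f_t\ft(0)=0$.

Suppose that $u$ is supported in $\pm[K,4K]^d$ and that its derivatives of order $n$ are $O(\ell_*^{-n})$ for each $n\ge0$. Taylor's theorem, the vanishing moments of $\varrho$ and its rapid decay give
\begin{equation}\label{eq:corr}
\|\mathcal Cu-u\|_\infty\lesssim\ell_*^{-A}.
\end{equation}
This applies to $u=e^{i\phi_t}-1$, since $\sum_{\ell\in\mathcal S}\ell^{-n}\le2\ell_*^{-n}$ for $n\ge1$. For large $\ell_*$ we get $\frac12\le|\zeta_t|\le2$, and so $f_t\in\mathcal F_\beta$.

\textbf{The risk at one frequency.} Fix $\omega\in E$ and put $v_j=|\mathcal S|^{-1/2}\varphi_j(\omega)$. Then $v$ is a unit vector, $\phi_t(\omega)=v\cdot t$, and $\partial_v\phi_t=\phi_v$. The bound \eqref{eq:corr} also applies to $u=i\phi_ve^{i\phi_t}$. Hence, uniformly on $\R^d$,
\begin{equation}\label{eq:deriv}
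\partial_v\zeta_t=i\phi_ve^{i\phi_t}+O(\ell_*^{-A}),\qquad h:=\partial_v\zeta_t/\zeta_t=i\phi_v+O(\ell_*^{-A}).
\end{equation}
The information of one observation in the direction $v$ is $I(h)$, computed at $f_t$. We claim that $NI(h)\lesssim1$.

At scale $\ell$, only $O(1)$ bumps enter $\phi_v$, and they lie within $O(\ell)$ of $\pm\omega$. Consequently
\[
\|\nabla\phi_v\|_2^2\lesssim\frac1{|\mathcal S|^2}\sum_{\ell,\ell'\in\mathcal S}\frac{\min(\ell,\ell')^d}{\ell\ell'} .
\]
This is $O(1/K)$ in case (1) and $O(1/\log K)$ in case (2). In both cases, Lemma \ref{lem:info}(b) gives $NI(i\phi_v)\lesssim1$. Lemma \ref{lem:info}(a) gives $NI(h-i\phi_v)\lesssim N\ell_*^{-2A}\lesssim1$, since $\ell_*\ge\sqrt K$.

In case (3), $|h(\eta)|\lesssim(|\phi_v|*|\varrho|)(\eta)\lesssim\jp{\eta-\omega}^{-A}+\jp{\eta+\omega}^{-A}$. Lemma \ref{lem:info}(a) gives $NI(h)\lesssim NK^{-4b}=1$. This proves the claim.

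Next, $\phi_v(\omega)=1$ and $\E\cos(v\cdot t)\ge1-\frac12\E(v\cdot t)^2\ge\frac12$. For large $\ell_*$, \eqref{eq:deriv} therefore gives $|\E\partial_v\zeta_t(\omega)|\ge\frac14$. We apply the van Trees inequality \cite{GL} in the direction $v$. For every estimator $\widehat\zeta$,
\[
\E|\widehat\zeta-\zeta_t(\omega)|^2\ge\frac{|\E\partial_v\zeta_t(\omega)|^2}{\pi^2+N\,\E I(h)}\gtrsim1 .
\]
Integrating over $\omega\in E$, every estimator $\widetilde f$ satisfies
\begin{equation}\label{eq:bayes}
\E\|\widetilde f\ft-f_t\ft\|^2_{L^2(E)}\gtrsim K^{d-2\beta}.
\end{equation}

\textbf{Removing the translation.} The cube $E'=E/8$ is at distance at least $K/2$ from the support of $\phi_t$. Thus $\|f_t\ft-f_0\ft\|_{L^2(E')}\lesssim K^{-A}$. Given an estimator $\widehat f$, let $\widetilde f$ be a rational translate of it that minimizes $\|\widetilde f\ft-f_0\ft\|_{L^2(E')}$ to within $K^{-A}$.

Put $\varepsilon=\dist(\widehat f,f_t)+K^{-A}$. Then $\|\widetilde f\ft-f_t\ft\|_{L^2(E')}\lesssim\varepsilon$. Also $\|\widetilde f-f_t(\cdot-x)\|_2\le\varepsilon$ for some $x$. Together these give
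\[
\|(e^{-ix\cdot\omega}-1)f_t\ft\|_{L^2(E')}\lesssim\varepsilon .
\]
The same bound holds on $E$, because $|e^{-8ix\cdot\omega}-1|\le8|e^{-ix\cdot\omega}-1|$ and $|f_t\ft|\asymp K^{-\beta}$ on both cubes. Hence $\|\widetilde f\ft-f_t\ft\|_{L^2(E)}\lesssim\varepsilon$. Taking $A>\beta$ and using \eqref{eq:bayes}, we obtain $\E\dist(\widehat f,f_t)^2\gtrsim K^{d-2\beta}$. \qed

\section{Conclusion}\label{sec:concl}
The rate of recovery in functional MTD depends on the decay of the signal relative to the noise, and on the effective resistance of frequency space. Several gaps remain.

For $d\ge3$ and $\theta<1$, our upper and lower bounds differ by a factor $(\log N)^{\theta/2}$. The nonparametric lower bounds need $b>3/2$ for $d=1$ and $b>d/2$ for $d\ge2$. They concern a fixed noise law, so they do not show that the factor $\sigma^3$ is necessary. We do not claim that Corollary \ref{cor:source}(1) is optimal over all covariances allowed in \cite{LSSY}, whose spectra can be irregular. Finally, the algorithm requires the model constants, and we have not tested it numerically.

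\appendix
\section{Auxiliary Results}\label{app}

The facts in this appendix are standard. We record them in the forms used above.

\begin{lem}[Localization]\label{lem:loc}
Let $(\chi_i)$ be cutoffs on $\R^d$ whose derivatives of each order are uniformly bounded and whose supports have bounded overlap. For every $s\in\R$, $\sum_i\|\chi_iu\|^2_{H^s}\lesssim\|u\|^2_{H^s}$. Suppose that the overlap stays bounded when all translates by $L\Z^d$ are included. Then the same bound holds for periodic $u$, with $\|u\|_{H^s(\T)}$ on the right, uniformly in $L$.
\end{lem}

\begin{proof}
Consider the map $u\mapsto(\chi_iu)$ and its adjoint $(u_i)\mapsto\sum_i\chi_iu_i$, periodized in the second case. Leibniz's rule bounds both for integers $s\ge0$. Interpolation of weighted $L^2$ spaces bounds both for all $s\ge0$. Duality gives the case $s<0$.
\end{proof}

\begin{lem}[Plancherel--P\'olya inequality]\label{lem:PP}
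If $u\in H^s$ is supported in a fixed ball, then
\[
\sup_{Q_k}|u\ft|^2\lesssim\int|u\ft(x)|^2\jp{x-k}^{-A}dx,\qquad\sum_k\jp k^{2s}\sup_{Q_k}|u\ft|^2\lesssim\|u\|_{H^s}^2 .
\]
\end{lem}

\begin{proof}
For a cutoff $\chi$ equal to one near the ball, $u\ft=(2\pi)^{-d}u\ft*\chi\ft$. The Cauchy--Schwarz inequality gives the first bound. Summing it with $A>d+2|s|$ gives the second.
\end{proof}

\begin{lem}[Lag projection]\label{lem:proj}
Let $s\ge0$ with $s\notin\frac12+\Z$. There is a bounded operator $\Pi$ on $H^s(\R^d)$ such that $\Pi u$ is supported in $\overline\Omega$ and depends only on $u|_\Omega$, and such that $\Pi u=u$ whenever $u$ is supported in $\overline\Omega$. In particular, $\Pi$ is defined on all functions that are locally in $H^s$.
\end{lem}

\begin{proof}
Let $H_0^s(\Omega)$ be the closure of $C_c^\infty(\Omega)$ in $H^s(\Omega)$. For these $s$, restriction is an isomorphism from $\{u\in H^s(\R^d):\operatorname{supp}u\subset\overline\Omega\}$ onto $H_0^s(\Omega)$ \cite[Theorems 3.29 and 3.33]{McL}. To define $\Pi u$, restrict $u$ to $\Omega$, project orthogonally onto $H_0^s(\Omega)$, and extend by zero.
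\end{proof}

\begin{lem}[Signal bounds]\label{lem:signal}
Under Assumption \ref{ass}, $|\nabla g|\lesssim1$ and $\sum_{\lambda\in Q_k}|F_\lambda|^2\lesssim V^2\jp k^{-2\beta}$.
\end{lem}

\begin{proof}
For a cutoff $\chi$ equal to one on $[-\pi,\pi]^d$, we have $\nabla f\ft=(2\pi)^{-d}f\ft*\nabla\chi\ft=O(\jp\omega^{-\beta})$. Since $\nabla g=\nabla f\ft/f\ft-\nabla f\ft(0)$, the first bound follows.

The second is a large sieve inequality. Write $F_\lambda=f\ft(\lambda)\Sigma_\lambda$, where $\Sigma_\lambda=\sum_je^{-i\lambda\cdot x_j}$. Take a cutoff $\chi$ supported in the unit ball with $|\chi\ft|\ge1$ on $Q_0$. The periodization of $\sum_j\chi(t-x_j)e^{ik\cdot(t-x_j)}$ has Fourier coefficients $\chi\ft(\lambda-k)\Sigma_\lambda$. By separation, its squared $L^2$ norm is $N\|\chi\|_2^2$. Parseval's identity gives $\sum_{\lambda\in Q_k}|\Sigma_\lambda|^2\lesssim NV$.
\end{proof}

\begin{lem}[Holomorphic Gaussian polynomials]\label{lem:gauss}
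Let $\mathcal H_n$ be the $L^2(\mathbb P)$ closure of the polynomials of degree at most $n$ in the variables $\xi_\lambda$, without conjugates. Let $\Phi\in\mathcal H_n$, $\Psi\in\mathcal H_{n'}$ and $s\ge2$.
\begin{enumerate}
\item[(a)] $\mom{\Phi}{s}\le C_ns^{n/2}\mom{\Phi}{2}$. Moreover, $\Phi\Psi\in\mathcal H_{n+n'}$ and $\E\Phi\Psi=\E\Phi\,\E\Psi$.
\item[(b)] $\mom{\Phi-\E\Phi}{s}\le C\sqrt s\mom{|\nabla\Phi|}{s}$, where $|\nabla\Phi|^2=\sum_\lambda|\partial\Phi/\partial\xi_\lambda|^2$ and $C$ is absolute.
\item[(c)] For every finite $B\subset\Gamma$, $\sum_{\lambda\in B}\E|\xi_\lambda\Phi|^2\le(|B|+n)\E|\Phi|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
First take polynomials in finitely many variables. The inequality in (a) is Gaussian hypercontractivity \cite[Chapter 5]{Jan}. Part (b) is the Maurey--Pisier inequality \cite[Theorem 2.2]{Pis}.

The monomials $\xi^a$ are orthogonal, with $\E|\xi^a|^2=a!$. Hence the expectation of a polynomial is its constant term, which is multiplicative. For $\Phi=\sum_a\Phi_a\xi^a$, the left side of (c) equals $\sum_a|\Phi_a|^2a!\sum_{\lambda\in B}(a_\lambda+1)$. This proves (c).

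The same computation gives $\E|\nabla\Phi|^2\le n\E|\Phi|^2$. Together with hypercontractivity, this lets all the statements, and the chain rule, pass to the closure.
\end{proof}

\end{document}
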